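\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{On the regularized risk of entropic distributionally robust learning: a five-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos and Garc\'ia Trillos showed that the worst-case risk of a deep network over a $p$-Wasserstein ball of radius $\delta$, $p\ge2$, equals a gradient-regularized risk up to $O(\delta^2)$. They proposed extending the analysis to adversaries whose payoff contains an entropy. We determine how far this extension can go for bounded data with added Gaussian noise and a fixed weight on the entropy of the perturbed distribution. The quadratic error is lost. For $p=\infty$ and any norm, the supremum of the valid uniform error exponents is $4/3$ for losses with bounded Hessians and $5/3$ for uniformly smooth losses. For uniformly smooth losses and the $\ell^r$ norm, $1<r\le\infty$, the error is always $O(\delta^2)$ if and only if $m=\max\{p,r\}<3$. Its worst-case order is $\delta^2\log(1/\delta)$ at $m=3$ and $\delta^{5(m-1)/(3m-4)}$ beyond. For $\ell^\infty$ attacks on a smooth network satisfying a generic transversality condition, we compute the missing term. It is a strictly negative multiple of $\delta^{5/3}$, given by an integral over the hypersurfaces on which the gradient sign attack switches.
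\end{abstract}

\maketitle

\section{Introduction}

Is adversarial training still a gradient penalty, up to second order errors, when the adversary is also rewarded for randomness? Without such a reward the answer is known. Let $j(x,\theta)$ be the loss of a network with parameters $\theta$, let $\mu_0$ be the data distribution, and let $q$ be the conjugate exponent of $p\in[2,\infty]$. Garc\'ia Trillos and Garc\'ia Trillos \cite[Theorem 1.9]{GG} proved that
\begin{equation}\label{eq:source}
\sup_{W_p(\mu_0,\nu)\le\delta}\int j\,d\nu=\int j\,d\mu_0+\delta\Big(\int\|\nabla_xj\|_*^q\,d\mu_0\Big)^{1/q}+O(\delta^2).
\end{equation}
This holds for every norm, uniformly in $\theta$, as soon as the Hessians $D_x^2j$ are uniformly bounded. They also derived \eqref{eq:source} formally from a Taylor expansion along Wasserstein geodesics. One stated purpose of this second derivation was to prepare for adversaries that maximize an energy with an entropic term, as a model of attacks that begin with a random perturbation. They left that problem open \cite[Remark 2.2(4) and Section 6]{GG}.

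In this paper we study it for the standard energy of this kind, the risk plus a multiple of the entropy. The geodesic calculation predicts the first order term correctly, but the remainder in \eqref{eq:source} does not survive, even for analytic networks and Gaussian data. We prove lower bounds on the remainder, together with matching upper bounds.

The mechanism can be seen in the gradient sign attack \cite{GSS}. It moves points on the two sides of a hypersurface in opposite directions, which tears or folds the distribution. A linear payoff does not notice this, but the entropy does. Smoothing the attack over a layer of width $w$ gives up about $\delta w^2$ of the first order gain and costs about $\delta^2/w$ in entropy. The two balance at $w=\delta^{1/3}$, where both equal $\delta^{5/3}$.

The next two subsections describe the setting, and Section \ref{sec:results} contains the results.

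\subsection{Network models}

Throughout, $d\ge2$. As in \cite{GG}, a deep ResNet with control $\theta\in\Theta$ and its loss are given by
\[
\dot X_{x,t}=f(X_{x,t},\theta_t),\quad X_{x,0}=x\in\R^d,\qquad j(x,\theta)=\ell(X_{x,T},\theta_T)+\int_0^T\Phi(X_{x,t},\theta_t)\,dt.
\]
We use the network only through the following condition, in which $k\ge2$ and $\br x=(1+|x|^2)^{1/2}$.

\begin{assumption}[$H_k$]
There is a constant $K$ such that, for all $\theta\in\Theta$, we have $j(\cdot,\theta)\in C^k(\R^d)$ and
\[
|D_x^lj|\le K\quad(2\le l\le k),\qquad |j(0,\theta)|+|\nabla_xj(0,\theta)|\le K,\qquad j(x,\theta)\ge-K\br x.
\]
We say that $(H_\infty)$ holds if $(H_k)$ holds for every $k$.
\end{assumption}

Condition $(H_2)$ is the Hessian bound of \cite[Assumption 1.12]{GG}, together with a normalization and a lower bound that every nonnegative loss satisfies.

\begin{example}\label{ex:net}
Suppose that $f,\ell,\Phi$ are bounded at the origin and have bounded continuous space derivatives of orders $1,\dots,k$, uniformly in the parameter. Then $(H_k)$ follows by differentiating the flow and applying Gronwall's lemma. Thus $(H_\infty)$ holds for $\tanh$ ResNets with bounded weights and logistic loss. It also holds for the rotation invariant model $f(\xi,\vartheta)=\vartheta\xi/\br\xi$, $|\vartheta|\le1$, $\ell=\br\xi$, $\Phi=0$.
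\end{example}

\subsubsection{Further notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or tensor. The distance $W_p$ is built from a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Always $p\in[2,\infty]$ and $1/p+1/q=1$.
\item For a vector field $V$, $\|V\|_{L^p}$ is the $L^p(\mu_0)$ norm of $\|V\|$. We set $G(\xi)=\|\xi\|_*^q/q$.
\item $\zeta:[0,\infty)\to[0,1]$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We set $\zeta_\delta(x)=\zeta(\delta^{1/4}|x|)$.
\item Constants $c,C>0$ may depend on all the fixed data, including $d$ and the parameters $\sigma,\lambda$ below. They do not depend on $\delta$, nor, except in Section \ref{sec:exact}, on $\theta$. All estimates are for $0<\delta\le c$.
\end{itemize}

\subsection{Adversarial learning with an entropic term}

An empirical measure has entropy $-\infty$, so we first perturb the data at random. Fix a probability measure $\hat\mu$ with bounded support and $\sigma>0$, and let
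\[
\mu_0=\hat\mu*N(0,\sigma^2I)=\rho\,dx,\qquad\rho=e^{-U}.
\]
Let $h(\nu)=-\int\nu\log\nu\,dx$ be the differential entropy, with $h(\nu)=-\infty$ if $\nu$ has no density. For a fixed $\lambda>0$, the payoff of the adversary and the robust risk are
\[
\cE(\nu,\theta)=\int j(x,\theta)\,d\nu(x)+\lambda h(\nu),\qquad \cR_\delta(\theta)=\sup_{W_p(\mu_0,\nu)\le\delta}\cE(\nu,\theta).
\]
The Wasserstein gradient of $\cE$ at $\mu_0$ is
\[
u=\nabla_x\psi,\qquad\text{where }\psi=j(\cdot,\theta)+\lambda U.
\]
The geodesic expansion therefore suggests the regularized risk
\[
\cL_\delta(\theta)=\cE(\mu_0,\theta)+\delta A(\theta),\qquad A(\theta)=\Big(\int\|u\|_*^q\,d\mu_0\Big)^{1/q}.
\]
Here $(A/\lambda)^q$ is the $L^q$ Fisher information of $\mu_0$ relative to $e^{j/\lambda}dx$. Minimizing $\cL_\delta$ is the control problem of \cite{GG}, with the initial adjoint variable $P_{x,0}=-\nabla_xj$ replaced in the penalty by $P_{x,0}+\lambda\nabla\log\rho(x)$.

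We study the remainder $\Delta_\delta(\theta)=\cL_\delta(\theta)-\cR_\delta(\theta)$. Bounds that are uniform in $\theta$ pass to the optimal values, because
\begin{equation}\label{eq:values}
\inf_\Theta\Delta_\delta\le\inf_\Theta\cL_\delta-\inf_\Theta\cR_\delta\le\sup_\Theta\Delta_\delta.
\end{equation}

\subsection{Regularized risk minimization and its accuracy}\label{sec:results}

The first result describes what remains of \eqref{eq:source} for an arbitrary norm.

\begin{theorem}[Arbitrary norms]\label{thm:general}
Let $\|\cdot\|$ be any norm and $p\in[2,\infty]$.
\begin{enumerate}[i.]
\item Under $(H_2)$, we have $-C\delta^2\le\Delta_\delta(\theta)\le C\delta^{4/3}$ for all $\theta\in\Theta$.
\item Under $(H_\infty)$, for every $\epsilon>0$ we have $\Delta_\delta(\theta)\le C_\epsilon\delta^{5/3-\epsilon}$ for all $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

For the $\ell^r$ norms we find the exact order. Given $m\in[2,\infty]$ with conjugate exponent $\kappa\in[1,2]$, define
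\[
\omega_m(\delta)=\begin{cases}\delta^2,&m<3,\\ \delta^2\log(1/\delta),&m=3,\\ \delta^{5/(4-\kappa)},&m>3.\end{cases}
\]
The last exponent equals $5(m-1)/(3m-4)$, and $\omega_\infty(\delta)=\delta^{5/3}$.

\begin{theorem}[$\ell^r$ norms]\label{thm:lr}
Let $\|\cdot\|$ be the $\ell^r$ norm with $1<r\le\infty$, and let $m=\max\{p,r\}$. Under $(H_6)$, we have $\Delta_\delta(\theta)\le C\omega_m(\delta)$ for all $\theta\in\Theta$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}\
\begin{enumerate}[i.]
\item Let $\|\cdot\|$ be the $\ell^r$ norm with $3\le r\le\infty$. Take any model satisfying $(H_3)$ and any finitely supported $\hat\mu$. For each sufficiently small $\sigma$, we have $\Delta_\delta(\theta)\ge c\,\omega_r(\delta)$ for all $\theta\in\Theta$.
\item Let $\|\cdot\|$ be any norm and $3\le p\le\infty$. Take any model satisfying $(H_3)$ whose losses are rotation invariant, and let $\hat\mu$ be uniform on the Euclidean unit sphere. For each sufficiently small $\sigma$, we have $\Delta_\delta(\theta)\ge c\,\omega_p(\delta)$ for all $\theta\in\Theta$.
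\item Let $\|\cdot\|$ be any norm and $2<p\le\infty$. For any $\hat\mu$ and $\sigma$, there is a model satisfying $(H_2)$ with $\sup_\Theta\Delta_\delta\ge c\,\delta^{4/(4-q)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By parts ii and iii and Example \ref{ex:net}, neither of the exponents $4/3$ and $5/3$ in Theorem \ref{thm:general} can be raised when $p=\infty$, whatever the norm. By parts i and ii, Theorem \ref{thm:lr} is sharp for all $m\ge3$. So for $\ell^r$ norms with $r>1$, the $O(\delta^2)$ remainder holds for all smooth models and all data exactly when $\max\{p,r\}<3$.

Part i requires no special construction. For instance, take the $\ell^\infty$ norm, any architecture satisfying $(H_6)$, any finite training set, and any small enough noise level. By \eqref{eq:values}, the optimal values of the regularized and robust problems differ by an amount between $c\delta^{5/3}$ and $C\delta^{5/3}$.
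\end{remark}

\subsubsection{Regularization of order $5/3$}

For $\ell^\infty$ attacks we can identify the next term of the expansion, at every noise level. Let $\Sigma_i=\{u_i=0\}$ be the set on which the $i$th coordinate of the attack $\delta\sign(u)$ switches. We assume that
\begin{equation}\label{eq:generic}
\nabla u_i\ne0\ \text{ on }\Sigma_i\quad\text{for all }i,\qquad \cH^{d-1}(\Sigma_i\cap\Sigma_k)=0\quad\text{for all }i\ne k.
\end{equation}
This condition is generic. If $j$ is smooth, Sard's theorem applied to $u_i$ and to $(u_i,u_k)$ shows that it holds for the loss $j+z\cdot x$, for almost every $z\in\R^d$.

\begin{theorem}[The five-thirds law]\label{thm:exact}
Let $\|\cdot\|$ be the $\ell^\infty$ norm, let $p\in[2,\infty]$, and assume $(H_6)$. Fix $\theta$ satisfying \eqref{eq:generic}, and set $\alpha=(\|u\|_1/A)^{q-1}$, so that $\alpha\equiv1$ if $p=\infty$. Then, as $\delta\to0$,
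\[
\cR_\delta(\theta)=\cE(\mu_0,\theta)+\delta A(\theta)-\frac35(3\lambda)^{2/3}\,\cS(\theta)\,\delta^{5/3}+o(\delta^{5/3}),
\]
where
\[
\cS(\theta)=\sum_{i=1}^d\int_{\Sigma_i}\alpha^{5/3}\,\frac{|\partial_iu_i|^{4/3}}{|\nabla u_i|}\,\rho\,d\cH^{d-1}.
\]
Moreover, $0<\cS(\theta)<\infty$.
\end{theorem}

For these networks $\cR_\delta$ has no second order Taylor expansion in $\delta$. In particular, no term of the form $\delta^2B(\theta)$, such as the curvature penalties of \cite{GG}, can correct $\cL_\delta$.

\begin{example}
Let $\mu_0=N(0,\sigma^2I)$, $j=\vartheta|x|^2/2$ with $\vartheta\in[0,1]$, and $p=r=\infty$. Then $u=bx$ with $b=\vartheta+\lambda/\sigma^2$, and
\[
\cR_\delta=\cE(\mu_0,\vartheta)+d\,b\sigma\sqrt{2/\pi}\;\delta-\frac{3d\,(9\lambda^2b)^{1/3}}{5\sqrt{2\pi}\,\sigma}\,\delta^{5/3}+o(\delta^{5/3}).
\]
The correction depends on the trainable parameter through the cube root of a curvature.
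\end{example}

\subsection{Other expansions and entropic terms in the literature}

First order expansions of Wasserstein robust risks were also obtained by Bartl, Drapeau, Ob\l\'oj and Wiesel \cite{BDOW} and by Gao, Chen and Kleywegt \cite{GCK}. The closest higher order result that we know is due to Sauldubois \cite{Sau}. It treats nonlinear functionals that are $W_p$-continuous and have smooth linear functional derivatives, and its explicit second order formula assumes that the Wasserstein gradient is bounded away from zero. The entropy is outside that class, and the effects found here come from the zeros of the gradient and of its coordinates.

Entropic adversaries appear in Dong et al.\ \cite{Dong}, the work that prompted the question in \cite{GG}. Wang, Gao and Xie \cite{WGX} identify the leading regularization effect of divergence penalties on a $W_\infty$ ball in three scaling regimes. Both papers penalize the conditional law of the perturbation, so their problems decouple over data points. Our results concern the entropy of the perturbed distribution itself, which is the energy to which the geodesic calculus of \cite{GG} applies.

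The identification of the slope of a free energy with a Fisher information is classical \cite[Chapter 10]{AGS}, and the bound $\Delta_\delta\ge-C\delta^2$ is an inequality of HWI type \cite{OV}. We claim no novelty for these. Our contribution is the size of the deficit in that inequality.

The proofs borrow three ideas. The test function in Section \ref{sec:exact} flattens a parabola, as total variation denoising and total variation flow do at an extremum \cite{ROF,BF}. Reducing a thin layer to a one-dimensional profile follows the theory of phase transitions \cite{Mod}. The local length scale in Section \ref{sec:sublevel} is of the kind used by Fefferman and Phong \cite{FP}, and related estimates near the zeros of smooth functions appear in \cite{GhG}.

\subsection{Outline}

Section \ref{sec:upper} gives two comparison lemmas and proves Theorems \ref{thm:general} and \ref{thm:lr}. Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:exact} proves Theorem \ref{thm:exact}. Section \ref{sec:concl} lists what remains open.

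\section{First order regularization}\label{sec:upper}

\subsection{Two comparison lemmas}

Let $y$ have law proportional to $e^{-|x-y|^2/2\sigma^2}d\hat\mu(y)$. Then
\begin{equation}\label{eq:tweedie}
\sigma^2\nabla U(x)=x-\mathbb E[y],\qquad\sigma^2D^2U(x)=I-\sigma^{-2}\operatorname{Cov}(y).
\end{equation}
The higher derivatives of $U$ are multiples of cumulants of $y$, so they are bounded. Hence, under $(H_k)$,
\begin{equation}\label{eq:basic}
\rho\le Ce^{-c|x|^2},\qquad|u|\le C\br x,\qquad|D^lu|\le C\quad(1\le l<k),\qquad c\le A\le C.
\end{equation}
Only $A\ge c$ needs an argument. We have $\psi(0)\le C$ and $\psi\ge c|x|^2-C$, so $|u|\ge c$ at some point of a fixed ball. Since $u$ is Lipschitz, $|u|\ge c/2$ on a ball of fixed radius about that point, and $\rho$ is bounded below there.

Upper bounds on $\Delta_\delta$ come from explicit attacks.

\begin{lemma}\label{lem:primal}
Assume $(H_2)$. Let $V$ be a compactly supported Lipschitz vector field with $|DV|\le1/2$ a.e.\ and $\|V\|_{L^p}\le\delta$. Then
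\[
\Delta_\delta\le\delta A-\int u\cdot V\,d\mu_0+\frac\lambda2\int\tr\big((DV)^2\big)\,d\mu_0+C\int|DV|^3\,d\mu_0+C\delta^2.
\]
\end{lemma}

\begin{proof}
The map $\mathrm{id}+V$ is a bi-Lipschitz bijection, and $\nu=(\mathrm{id}+V)_\sharp\mu_0$ satisfies $W_p(\mu_0,\nu)\le\delta$. A change of variables gives
\[
h(\nu)=h(\mu_0)+\int\log\det(I+DV)\,d\mu_0.
\]
Now use $\log\det(I+M)\ge\tr M-\frac12\tr(M^2)-C|M|^3$ and $\int\dv V\,d\mu_0=\int\nabla U\cdot V\,d\mu_0$. For the risk, $j(x+V)\ge j(x)+\nabla j\cdot V-C|V|^2$, and $\int|V|^2d\mu_0\le C\delta^2$ because $p\ge2$.
\end{proof}

Lower bounds must hold against every attack. They come from test functions.

\begin{lemma}\label{lem:dual}
Assume $(H_2)$. For every $g\in C_c^2(\R^d)$,
\[
\Delta_\delta\ge\delta A^{1-q}\int\big[G(u)-G(u-\nabla g)\big]\,d\mu_0-\frac{e^{\sup|g|/\lambda}}{2\lambda}\int g^2\,d\mu_0-C\big(1+\sup|D^2g|\big)\delta^2.
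\]
\end{lemma}

\begin{proof}
Let $W_p(\mu_0,\nu)\le\delta$. Then $\nu$ has a finite second moment, and
\[
\cE(\nu,\theta)=\int(\psi-g)\,d\nu+\Big[\int g\,d\nu-\lambda\KL(\nu|\mu_0)\Big].
\]
By the Gibbs variational principle, the bracket is at most
\[
\lambda\log\int e^{g/\lambda}\,d\mu_0\le\int g\,d\mu_0+\frac{e^{\sup|g|/\lambda}}{2\lambda}\int g^2\,d\mu_0.
\]
Let $B^q=\int\|u-\nabla g\|_*^q\,d\mu_0$. As in the proof of \eqref{eq:source}, Taylor's formula and H\"older's inequality along an optimal coupling give
\[
\int(\psi-g)\,d\nu\le\int(\psi-g)\,d\mu_0+\delta B+C\big(1+\sup|D^2g|\big)\delta^2.
\]
Finally, $\int\psi\,d\mu_0=\cE(\mu_0,\theta)$, and $A-B\ge A^{1-q}(A^q-B^q)/q$ by concavity of $t\mapsto t^{1/q}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Lemma \ref{lem:dual} with $g=0$ gives $\Delta_\delta\ge-C\delta^2$.

For the upper bounds, let $\chi$ be an even smooth probability density supported in $\{\|z\|_*\le1\}$. For $0<\tau\le1$ put $\chi_\tau=\tau^{-d}\chi(\cdot/\tau)$ and $G_\tau=G*\chi_\tau$. Almost everywhere, $\|\nabla G(\xi)\|=\|\xi\|_*^{q-1}$ and $\xi\cdot\nabla G(\xi)=\|\xi\|_*^q$. So $G_\tau$ is smooth and convex, and
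\begin{gather*}
\|\nabla G_\tau(\xi)\|\le(\|\xi\|_*+\tau)^{q-1},\qquad|D^2G_\tau(\xi)|\le C\br\xi/\tau,\\
\xi\cdot\nabla G_\tau(\xi)\ge\|\xi\|_*^q-\tau(\|\xi\|_*+\tau)^{q-1}.
\end{gather*}
The last line uses Jensen's inequality. The field $Y=(A+\tau)^{1-q}\nabla G_\tau(u)$ therefore satisfies
\begin{equation}\label{eq:Y}
\|Y\|_{L^p}\le1,\qquad\int u\cdot Y\,d\mu_0\ge A-2\tau,\qquad|Y|\le C\br x,\qquad|DY|\le C\br x/\tau.
\end{equation}
Here and below, multiplying an attack by $\zeta_\delta$ changes $\int u\cdot V\,d\mu_0$ by $O(\delta^2)$, because $\rho$ has Gaussian tails.

\emph{Part i.} Take $\tau=\delta^{1/3}$ and $V=\delta\zeta_\delta Y$. Then $|DV|\le C\delta^{2/3}\br x$, which is below $1/2$ on the support of $V$. Lemma \ref{lem:primal} gives $\Delta_\delta\le C\delta^{4/3}$.

\emph{Part ii.} Take $\tau=\delta$, $w=\delta^{1/3}$ and $Y_w=Y*\chi_w$. Since $\chi$ is even, $|F*\chi_w-F|\le Cw^2e^{-c|x|^2}$ for $F=\rho$ and for $F=\rho u$. With \eqref{eq:Y} and Jensen's inequality, this gives
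\[
\|Y_w\|_{L^p}\le1+C_1w^2,\qquad\int u\cdot Y_w\,d\mu_0\ge A-Cw^2,\qquad|DY_w|\le C\br x/w.
\]
Let $V=\delta(1+C_1w^2)^{-1}\zeta_\delta Y_w$. Again $|DV|\le C\delta^{2/3}\br x$, so the cubic term in Lemma \ref{lem:primal} is $O(\delta^2)$. Integration by parts gives
\[
\int\tr\big((DV)^2\big)\,d\mu_0=\int\big[(\dv V-\nabla U\cdot V)^2-V\cdot D^2U\,V\big]\,d\mu_0.
\]
Consequently,
\begin{equation}\label{eq:div}
\Delta_\delta\le C\delta w^2+C\delta^2\int(\dv Y_w)^2\,d\mu_0\le C\delta^{5/3}\Big(1+\int|\dv Y|\,e^{-c|x|^2}\,dx\Big).
\end{equation}

It remains to bound the last integral. Write $DY=MH$, where $H=D^2\psi$ and $M=(A+\tau)^{1-q}D^2G_\tau(u)$. The matrix $M$ is positive semidefinite, and $|M|\le C\br x/\delta$. Fix an integer $k\ge1$ and let $L=\delta^{1/k}$. On a ball $B(z,2L)$, let $P$ be the Taylor polynomial of $H$ of degree $k-1$, so that $|H-P|\le C_k\delta$. Set $S=P(P^2+\delta^2I)^{-1/2}$. Since $|t|\le t^2(t^2+\delta^2)^{-1/2}+\delta$, we have $\pm P\preceq PS+\delta I$. Hence, on this ball,
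\begin{equation}\label{eq:S}
|\dv Y|=|\tr(MH)|\le\tr(MPS)+C_k\br z\le\tr(DY\,S)+C_k\br z.
\end{equation}

The entries of $S$ are smooth and bounded by $1$. Their restrictions to lines form a semialgebraic family, parametrized by the line, by $\delta$, and by the coefficients of $P$. In a semialgebraic family of continuous functions of one variable, the number of intervals of monotonicity is uniformly bounded \cite[Chapter 3]{vdD}. So $S$ has variation at most $C_k$ on every line, and Fubini's theorem gives $\int_{B(z,2L)}|DS|\,dx\le C_kL^{d-1}$.

Multiply \eqref{eq:S} by $\zeta(|x-z|/L)$ and integrate by parts. This yields
\[
\int_{B(z,L)}|\dv Y|\,dx\le C_k\br zL^{d-1}.
\]
Summing over a cover of $\R^d$ by such balls with bounded overlap, the integral in \eqref{eq:div} is at most $C_k/L$. Thus $\Delta_\delta\le C_k\delta^{5/3-1/k}$ for every $k$. \qed

\subsection{A sublevel set estimate}\label{sec:sublevel}

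To reach the exact order, we adapt the smoothing to the way in which $u$ vanishes. The estimate has to be uniform in $\theta$, so we cannot assume that the zeros are nondegenerate.

\begin{lemma}\label{lem:1d}
Let $\phi\in C^5(\R)$ with $|\phi^{(5)}|\le K$. Let $I$ be an interval of length $2$, and let $a,w>0$. The set
\[
E=\Big\{t\in I:\ |\phi(t)|\le a,\ \max_{1\le l\le4}w^l|\phi^{(l)}(t)|\ge a\Big\}
\]
has measure at most $C_Kw\big(1+(w/a)^{1/4}\big)$.
\end{lemma}

\begin{proof}
Let $M\ge1$ be a constant to be chosen, and put $\varrho=Mw$ and $L=(a/\varrho)^{1/4}$. We claim that no interval of length $L$ contains five points of $E$ at mutual distances at least $\varrho$. The claim implies $|E|\le8\varrho(1+2/L)$, which is the assertion.

Suppose that $t_1,\dots,t_5$ are such points. Then $\varrho\le L$, so $\varrho^5\le\varrho L^4=a$. Put $\Pi_i=\prod_{k\ne i}|t_i-t_k|$, and label the points so that $\Pi_1$ is smallest. Let $|t-t_1|\le\varrho$. For $k\ne1$ we have $|t-t_k|\le2|t_1-t_k|$ and $|t-t_1|\le|t_1-t_k|$. Therefore
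\[
\prod_{k\ne i}|t-t_k|\le16\,\Pi_1\le16\,\Pi_i\qquad\text{for every }i.
\]
Lagrange interpolation at the five points, with its remainder, gives
\[
|\phi(t)|\le80a+\frac K{5!}\,16\varrho L^4\le(80+K)a.
\]
So the Taylor polynomial of $\phi$ of degree four at $t_1$ is bounded by $(80+2K)a$ on $[t_1-\varrho,t_1+\varrho]$. By equivalence of norms on polynomials of degree four, $\varrho^l|\phi^{(l)}(t_1)|\le C'a$ for $l\le4$, where $C'$ depends only on $K$. But $t_1\in E$, so one of these quantities is at least $Ma$. Taking $M>C'$ proves the claim.
\end{proof}

Let $\phi:\R^d\to\R^n$ be of class $C^5$ with $|D^l\phi|\le C$ for $1\le l\le5$. On $\{\phi\ne0\}$ define the inverse length scale
\[
\Lambda[\phi]=\max\Big\{1,\ |\phi|^{-1/5},\ \max_{1\le l\le4}R_l^{1/l}\Big\},\qquad R_l=\frac{|D^l\phi|}{|\phi|}.
\]
This function is locally Lipschitz. We have $R_l\le C\Lambda[\phi]^l$ for $l\le5$, and $|\nabla R_l|\le R_{l+1}+R_lR_1$ for $l\le4$. Differentiating the term that attains the maximum, we obtain
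\begin{equation}\label{eq:slow}
|D\phi|\le|\phi|\,\Lambda[\phi],\qquad|\nabla\Lambda[\phi]|\le C\Lambda[\phi]^2\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:integral}
Let $\phi$ be as above, and let $m\in[2,\infty]$ have conjugate exponent $\kappa$. For every ball $B$ of radius $1$,
\[
\int_{B\cap\{\phi\ne0\}}\min\big\{\delta|\phi|^\kappa,\ \delta^2|\phi|^{2\kappa-2}\Lambda[\phi]^2\big\}\,dx\le C\omega_m(\delta)\Big(1+\sup_B|\phi|^2\Big).
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda[\phi]$. Where $|\phi|\ge1$ we have $\Lambda\le C$, and the integrand is at most $C\delta^2|\phi|^2$. Split $B\cap\{0<|\phi|<1\}$ into the sets $E(a,w)$ on which
\[
a/2<|\phi|\le a,\qquad1/w\le\Lambda<2/w,\qquad a,w\in\{1,\tfrac12,\tfrac14,\dots\}.
\]
Here $\Lambda\le C/|\phi|$, so $E(a,w)$ is empty unless $b:=a/w\le C$. We claim that
\begin{equation}\label{eq:Eaw}
|E(a,w)|\le Cw\,b^{-1/4}.
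\end{equation}
If $a\le2w^5$, the right side is bounded below and there is nothing to prove. Otherwise $1<|\phi|^{-1/5}<1/w$ on $E(a,w)$, so at each point of this set $|D^l\phi|\ge aw^{-l}/2$ for some $l\le4$. By polarization, $|\partial_e^l\phi_k|\ge a(Cw)^{-l}$ for some component $\phi_k$ and some $e$ in a fixed finite set of unit vectors. Lemma \ref{lem:1d} on the lines parallel to $e$ and Fubini's theorem give \eqref{eq:Eaw}.

The remaining integral is therefore at most a constant times the dyadic sum
\[
\sum_{b\le C}b^{-1/4}\sum_{w\le1}\min\big\{\delta b^\kappa w^{\kappa+1},\ \delta^2b^{2\kappa-2}w^{2\kappa-3}\big\}.
\]
If $\kappa>3/2$, the inner sum is at most $C\delta^2b^{2\kappa-2}$. If $\kappa=3/2$, splitting at $w=\delta^{2/5}$ bounds it by $C\delta^2b\log(1/\delta)$. If $\kappa<3/2$, splitting at $w^{4-\kappa}=\delta b^{\kappa-2}$ bounds it by
\[
C\delta^{5/(4-\kappa)}\,b^{(3\kappa-2)/(4-\kappa)}.
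\]
In each case the exponent of $b$ is at least $1/3$, so the sum over $b$ converges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lr}}\label{sec:lrproof}

Let $s\in[1,\infty)$ be the conjugate exponent of $r$, so that $\kappa=\min\{q,s\}$. The optimal first order direction is
\[
Z_i=A^{1-q}\|u\|_s^{q-s}|u_i|^{s-1}\sign u_i,
\]
with $Z_i=0$ where $u_i=0$. It satisfies $\|Z\|_{L^p}\le1$ and $\int u\cdot Z\,d\mu_0=A$. Also,
\begin{equation}\label{eq:Z}
|Z_i|\le C\br x|u_i|^{\kappa-1},\qquad0\le u_iZ_i\le C\br x^2.
\end{equation}
For the first bound, use $\|u\|_s^{q-s}\le C\br x$ if $s\le q$, and $\|u\|_s^{q-s}\le|u_i|^{q-s}$ if $s>q$.

On $\{u_i\ne0\}$ put $\Lambda_i=\max\{\Lambda[u_i],\Lambda[u]\}$ and
\[
Q_i=\frac{\delta|Z_i|\Lambda_i^2}{|u_i|},\qquad V_i=\delta Z_i\,\zeta(Q_i)\,\zeta_\delta,\qquad E_i=\min\{\delta u_iZ_i,\ \delta^2Z_i^2\Lambda_i^2\}.
\]
Extend $V_i$ and $E_i$ by zero. Since $|V_i|\le\delta|Z_i|$, we have $\|V\|_{L^p}\le\delta$.

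By \eqref{eq:slow}, $|\nabla Z_i|\le C|Z_i|\Lambda_i$ and $|\nabla Q_i|\le CQ_i\Lambda_i$ a.e.\ on $\{u_i\ne0\}$. Hence $|\nabla V_i|\le C\delta|Z_i|\Lambda_i\mathbf 1_{\{Q_i\le2\}}$ there. Since $Q_i$ is the ratio of the second term in $E_i$ to the first, it follows that
\begin{equation}\label{eq:V}
|\nabla V_i|^2\le C_0E_i,\qquad0\le u_i(\delta Z_i-V_i)\le E_i+C\delta\br x^2\mathbf 1_{\{|x|\ge\delta^{-1/4}\}}.
\end{equation}
On the support of $\zeta_\delta$ we have $E_i\le C\delta^{1/2}$. Moreover $|V_i|\le2|u_i|$, because $\Lambda_i\ge1$, so $V_i$ is continuous across $\{u_i=0\}$. Thus $V$ is Lipschitz, \eqref{eq:V} holds a.e.\ in $\R^d$, and $|DV|\le C\delta^{1/4}$.

By \eqref{eq:Z},
\[
E_i\le C\br x^2\sum_{\phi\in\{u_i,u\}}\min\big\{\delta|\phi|^\kappa,\ \delta^2|\phi|^{2\kappa-2}\Lambda[\phi]^2\big\}.
\]
Apply Lemma \ref{lem:integral} on a cover by unit balls, and use the Gaussian decay of $\rho$. We obtain, for $R\ge1$,
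\begin{equation}\label{eq:tail}
\int E_i\,d\mu_0\le C\omega_m(\delta),\qquad\int_{|x|>R}E_i\,d\mu_0\le\frac CR\,\omega_m(\delta).
\end{equation}
Lemma \ref{lem:primal} and \eqref{eq:V} now give $\Delta_\delta\le C\omega_m(\delta)$. \qed

\section{Lower bounds for first order regularization}\label{sec:lower}

Near a point where a single coordinate of $u$ vanishes, only that coordinate contributes to the gain in Lemma \ref{lem:dual}.

\begin{lemma}\label{lem:coordinate}
Assume $(H_2)$, and let $\|\cdot\|_*$ be the $\ell^s$ norm with $1\le s<\infty$. Let $g\in C_c^2(B(0,R))$. Suppose that $|u_k|\ge c_0$ on the support of $g$ for all $k\ne i$, and that $|\nabla g|\le c_0/2$. Then
\[
\int\big[G(u)-G(u-\nabla g)\big]d\mu_0\ge\frac1s\int\|u\|_s^{q-s}\big(|u_i|^s-|u_i-\partial_ig|^s\big)d\mu_0-C_{R,c_0}\int\big(|g|+|\nabla g|^2\big)dx.
\]
\end{lemma}

\begin{proof}
Let a prime denote the coordinates other than the $i$th. We have $G(\xi)=F(|\xi_i|^s,\xi')$, where $F(t,\xi')=\frac1q(t+\|\xi'\|_s^s)^{q/s}$. This function is smooth where $t\ge0$ and no coordinate of $\xi'$ vanishes. Taylor's formula at $(|u_i|^s,u')$ gives
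\[
G(u)-G(u-\nabla g)=\partial_tF\cdot\big(|u_i|^s-|u_i-\partial_ig|^s\big)+\nabla_{\xi'}F\cdot\nabla'g+O(|\nabla g|^2),
\]
with $\partial_tF=\|u\|_s^{q-s}/s$. The function $\rho\,\nabla_{\xi'}F(|u_i|^s,u')$ is Lipschitz near the support of $g$. After an integration by parts, the middle term contributes $O(\int|g|\,dx)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, parts i and ii]
In part i, let $\kappa$ be the conjugate exponent of $r$ and let $\omega=\omega_r$. In part ii, let $\kappa=q$ and $\omega=\omega_p$. In both cases $1\le\kappa\le3/2$.

\emph{Step 1: a switching hypersurface.} For every $\theta$ we find a ball $B=B(x_0,\varrho)$, of fixed radius and inside a fixed compact set, and a function $n$ on $B$ with
\begin{equation}\label{eq:n}
n(x_0)=0,\qquad\partial_1n\ge c,\qquad\|n\|_{C^2(B)}\le C.
\end{equation}

In part i, take an atom $y_0$ of $\hat\mu$ and a closed ball about it on which $y_0$ is the unique nearest atom. On this ball the other atoms have weight $O(e^{-c/\sigma^2})$ in \eqref{eq:tweedie}, with $c$ independent of $\sigma$. Hence $\sigma^2u/\lambda\to x-y_0$ in $C^1$ on the ball as $\sigma\to0$, uniformly in $\theta$. Fix a small $t>0$, and then any sufficiently small $\sigma$. The function $n=u_1$ has a zero $x_0$ near $y_0+(0,t,\dots,t)$. With $\varrho=t/2$, \eqref{eq:n} holds and $u_k\ge c$ on $B$ for $k\ge2$.

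In part ii, write $\psi(x)=\Psi(|x|)$. At $x=(t,0,\dots,0)$, the variable $z=1-y_1$ in \eqref{eq:tweedie} has density proportional to $e^{-tz/\sigma^2}(z(2-z))^{(d-3)/2}$ on $(0,2)$. So $\mathbb E[z^2]=O(\sigma^4)$ for $t\in[1/2,2]$. Hence $\sigma^2\Psi'(t)/\lambda\to t-1$ in $C^1([1/2,2])$, uniformly in $\theta$. For small $\sigma$, $\Psi'$ has a zero $t_0$ near $1$, and $\Psi''\ge c$ on $[1/2,2]$. Take $n=\Psi'(|x|)$, $x_0=(t_0,0,\dots,0)$ and $\varrho=1/4$.

Let $\eta(x)=\zeta(3|x-x_0|/\varrho)$. Integrating first in $x_1$ and using \eqref{eq:n}, we find that every measurable $F\ge0$ satisfies
\begin{equation}\label{eq:fubini}
\int\eta F(n)\,dx\ge c\int_{-c}^cF(t)\,dt,\qquad\int_BF(n)\,dx\le C\int_{-C}^CF(t)\,dt.
\end{equation}

\emph{Step 2: the test function.} Let $w=\delta^{1/(4-\kappa)}$. For a small constant $\epsilon>0$, set
\[
g=\eta\,\gamma(n),\qquad\gamma(t)=-\epsilon\delta\,(t^2+w^2)^{(\kappa-2)/2}.
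\]
Then $|\gamma|\le w^2$, $|\gamma'|\le w$, $|\gamma''|\le C$ and $0\le\gamma'(t)/t\le\epsilon$. In particular $|D^2g|\le C$.

In part i, $u_1-\partial_1g=(1-\beta)u_1+O(|\gamma(n)|)$ on $B$, with $\beta=\eta\,\partial_1n\,\gamma'(n)/n$. In part ii, $u=nx/|x|$ and $u-\nabla g=(1-\beta)u+O(|\gamma(n)|)$, with $\beta=\eta\,\Psi''\,\gamma'(n)/n$. For small $\epsilon$ we have $0\le\beta\le1$, so $1-(1-\beta)^\kappa\ge\beta$. Use Lemma \ref{lem:coordinate} in part i, and the homogeneity and local Lipschitz continuity of $G$ in part ii. In both cases,
\[
\int\big[G(u)-G(u-\nabla g)\big]d\mu_0\ge c\int\eta\,|n|^{\kappa-1}|\gamma'(n)|\,dx-C\int_B\big(|\gamma(n)|+\gamma'(n)^2\big)dx.
\]

\emph{Step 3: the estimate.} Lemma \ref{lem:dual} and \eqref{eq:fubini} give, with constants independent of $\epsilon$,
\begin{align*}
\Delta_\delta\ge{}&c\epsilon\,\delta^2\int_{-c}^c|t|^\kappa(t^2+w^2)^{(\kappa-4)/2}\,dt-C\epsilon^2\delta^2\int_{-C}^C(t^2+w^2)^{\kappa-2}\,dt\\
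&-C\delta\int_{-C}^C\big(|\gamma|+\gamma'^2\big)\,dt-C\delta^2.
\end{align*}
Both integrals in the first line are comparable to $w^{2\kappa-3}$ if $\kappa<3/2$, and to $\log(1/\delta)$ if $\kappa=3/2$. So the first line is at least $(c\epsilon-C\epsilon^2)\,\omega(\delta)$.

The second line is $o(\omega(\delta))$. Indeed, $\delta\int|\gamma|$ is $O(\delta^2)$ if $\kappa>1$ and $O(\delta^2\log(1/\delta))$ if $\kappa=1$. Also $\delta\int\gamma'^2\le C\delta w^3=Cw^{2-\kappa}\delta^{5/(4-\kappa)}$. Fixing a small $\epsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part iii]
Let $f=0$ and $\Phi=0$. For $\vartheta\in(0,1]$ set
\[
\ell(x,\vartheta)=-\lambda\zeta(|x|/2)U(x)+g_\vartheta(x),\qquad g_\vartheta(x)=\vartheta^2\zeta(|x|)\cos(x_1/\vartheta).
\]
This model satisfies $(H_2)$, and $u=\nabla g_\vartheta$ on the support of $g_\vartheta$. Lemma \ref{lem:dual} with $g=g_\vartheta$ gives
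\[
\Delta_\delta\ge c\delta\int G(\nabla g_\vartheta)\,d\mu_0-C\vartheta^4-C\delta^2\ge c\delta\vartheta^q-C\vartheta^4-C\delta^2.
\]
Take $\vartheta=\epsilon\delta^{1/(4-q)}$ with $\epsilon$ small, and note that $4/(4-q)<2$.
\end{proof}

\section{Regularization of order $5/3$}\label{sec:exact}

We now prove Theorem \ref{thm:exact}. Put $w=\delta^{1/3}$. By \eqref{eq:generic}, $\Sigma_i$ is a closed hypersurface, and
\[
d\nu_i=\frac\rho{|\nabla u_i|}\,d\cH^{d-1}\big|_{\Sigma_i}
\]
is a Radon measure concentrated on the open set $O_i=\{u_k\ne0\text{ for all }k\ne i\}$. Suppose that $F(x,t)$ is continuous, vanishes for $x$ outside a compact set, and satisfies $|F|\le C/(1+t^2)$. Using $u_i$ as a coordinate near $\Sigma_i$, dominated convergence gives
\begin{equation}\label{eq:layer}
\lim_{w\to0}\frac1w\int F\big(x,u_i(x)/w\big)\,d\mu_0=\int\!\!\int_\R F(x,t)\,dt\,d\nu_i(x).
\end{equation}
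On $O_i$ define
\[
\alpha_i=\Big(\frac1A\sum_{k\ne i}|u_k|\Big)^{q-1},\qquad\tau_i=\big(3\lambda\alpha_i(\partial_iu_i)^2\big)^{1/3}.
\]
The function $\alpha_i$ is positive and $C^5$, and it equals $\alpha$ on $\Sigma_i\cap O_i$. The expansion in the theorem is the statement
\begin{equation}\label{eq:goal}
\lim_{\delta\to0}w^{-5}\Delta_\delta=\frac35\sum_i\int\alpha\tau_i^2\,d\nu_i.
\end{equation}

\subsection{The lower bound on the remainder}

Take $\gamma\in C_c^\infty(\R)$ and smooth functions $0\le\eta_i\le1$ with compact support in $O_i\cap\{\partial_iu_i\ne0\}$. Let
\[
g=\sum_ig_i,\qquad g_i=w^2\eta_i\,\frac{\tau_i^2}{\partial_iu_i}\,\gamma(t_i),\qquad t_i=\frac{u_i}{w\tau_i}.
\]
On the support of $g_i$ we have $|u_i|\le Cw$, and $|u_k|\ge c$ for $k\ne i$. For small $w$ these supports are therefore disjoint, and each has volume $O(w)$. Moreover,
\[
|g|\le Cw^2,\qquad|\nabla g|\le Cw,\qquad|D^2g|\le C,\qquad\partial_ig_i=w\tau_i\eta_i\gamma'(t_i)+O(w^2).
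\]
Lemmas \ref{lem:dual} and \ref{lem:coordinate}, with $s=1$, give
\[
\Delta_\delta\ge\sum_i\Big[w^4\int\alpha\tau_i\big(|t_i|-|t_i-\eta_i\gamma'(t_i)|\big)\,d\mu_0-\frac{1+o(1)}{2\lambda}\int g_i^2\,d\mu_0\Big]-C\delta^2.
\]
Apply \eqref{eq:layer}, and use $\tau_i^3=3\lambda\alpha(\partial_iu_i)^2$ on $\Sigma_i$. We get
\[
\liminf_{\delta\to0}w^{-5}\Delta_\delta\ge\sum_i\int\alpha\tau_i^2\int_\R\Big(|t|-|t-\eta_i\gamma'(t)|-\frac32\eta_i^2\gamma(t)^2\Big)\,dt\,d\nu_i.
\]
Let $\gamma$ tend to $-\frac12(1-t^2)_+$ in $W^{1,1}(\R)\cap L^2(\R)$. The inner integral tends uniformly to $\eta_i-\frac25\eta_i^2$. Then let $\eta_i$ increase to the indicator of $O_i\cap\{\partial_iu_i\ne0\}$. Monotone convergence gives the lower bound in \eqref{eq:goal}. Together with Theorem \ref{thm:lr}, it also shows that $\cS(\theta)<\infty$.

\subsection{An asymptotically optimal attack}

Let $v(t)=\frac32t-\frac12t^3$ for $|t|\le1$, and $v(t)=\sign t$ otherwise. Then $v\in C^1(\R)$, and
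\begin{equation}\label{eq:profile}
\int_\R|t|\,(1-|v|)\,dt=\frac15,\qquad\int_\R v'^2\,dt=\frac{12}5.
\end{equation}
We use this profile on most of $\Sigma_i$, and the field $V$ of Section \ref{sec:lrproof} elsewhere. In the present case $Z_i=\alpha\sign u_i$. Take smooth functions $0\le\eta_i\le1$ with compact support in $O_i$, and take $\epsilon>0$. Put $\tilde\tau_i=(\tau_i^3+\epsilon)^{1/3}$ and
\[
\widetilde V_i=\eta_i\,\delta\alpha\,v\Big(\frac{u_i}{w\tilde\tau_i}\Big)+(1-\eta_i)V_i.
\]
Since $|\widetilde V_i|\le\delta\alpha$, we have $\|\widetilde V\|_{L^p}\le\delta$. Since $\alpha$ is locally Lipschitz on $O_i$,
\begin{equation}\label{eq:gradW}
\nabla\widetilde V_i=w^2\,\frac{\eta_i\alpha}{\tilde\tau_i}\,v'\Big(\frac{u_i}{w\tilde\tau_i}\Big)\nabla u_i+(1-\eta_i)\nabla V_i+O(\delta).
\end{equation}
Hence $\sup|D\widetilde V|\to0$ and $\int|D\widetilde V|^2d\mu_0=O(w^5)$. So Lemma \ref{lem:primal} applies, and its cubic term is $o(w^5)$. We estimate the other terms in three steps.

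\emph{Step 1: the contribution of $V$.} Let $M_i=\delta^2/(w^2+u_i^2)$. By \eqref{eq:layer}, the measures $w^{-5}M_i\,\mu_0$ converge vaguely to $\pi\nu_i$. On $B(0,R)$ we have $\Lambda_i\le C_R/|u_i|$, so
\[
E_i\le C_R\min\{\delta|u_i|,\ \delta^2u_i^{-2}\}\le2C_RM_i.
\]
With \eqref{eq:tail}, this gives
\[
\beta_i:=\limsup_{\delta\to0}w^{-5}\int(1-\eta_i)E_i\,d\mu_0\le\frac CR+C_R\int_{B(0,2R)}(1-\eta_i)\,d\nu_i,
\]
where the constants do not depend on $\eta_i$. Therefore $\beta_i\to0$ as $\eta_i$ increases to the indicator of $O_i$.

\emph{Step 2: the off-diagonal terms.} We claim that $\int|\nabla\widetilde V_i||\nabla\widetilde V_k|\,d\mu_0=o(w^5)$ for $i\ne k$. Let $B$ be a closed ball of radius $R$ about the origin that contains the supports of all the $\eta_i$. By \eqref{eq:V} and \eqref{eq:tail}, the complement of $B$ contributes at most $Cw^5/R$.

On $B$ we have $|\nabla\widetilde V_i|^2\le C_RM_i$. Fix $t>0$ and use the Cauchy--Schwarz inequality on two parts of $B$. Where $|u_k|>t$ we have $M_k\le\delta^2/t^2$, so this part contributes $O(w^{5/2}\delta)=o(w^5)$. The part where $|u_k|\le t$ contributes at most
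\[
C_R\Big(\nu_i\big(B\cap\{|u_k|\le t\}\big)^{1/2}+o(1)\Big)w^5.
\]
By \eqref{eq:generic}, the measure in this expression tends to zero with $t$. Letting $t\to0$ and then $R\to\infty$ proves the claim. Thus
\[
\int\tr\big((D\widetilde V)^2\big)\,d\mu_0=\sum_i\int(\partial_i\widetilde V_i)^2\,d\mu_0+o(w^5).
\]

\emph{Step 3: the main terms.} We have $A=\sum_i\int\alpha|u_i|\,d\mu_0$. By \eqref{eq:V}, \eqref{eq:layer} and \eqref{eq:profile},
\[
\limsup_{\delta\to0}w^{-5}\Big(\delta A-\int u\cdot\widetilde V\,d\mu_0\Big)\le\sum_i\Big(\frac15\int\eta_i\alpha\tilde\tau_i^2\,d\nu_i+\beta_i\Big).
\]
In the same way, \eqref{eq:gradW} and the triangle inequality in $L^2(\mu_0)$ give, for any $\epsilon'>0$,
\[
\limsup_{\delta\to0}\frac\lambda{2w^5}\int(\partial_i\widetilde V_i)^2\,d\mu_0\le(1+\epsilon')\frac{6\lambda}5\int\eta_i^2\,\frac{\alpha^2(\partial_iu_i)^2}{\tilde\tau_i}\,d\nu_i+\Big(1+\frac1{\epsilon'}\Big)\frac{\lambda C_0}2\,\beta_i.
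\]
On $\Sigma_i$ we have $3\lambda\alpha(\partial_iu_i)^2\le\tilde\tau_i^3$. So the first term on the right is at most $(1+\epsilon')\frac25\int\eta_i\alpha\tilde\tau_i^2\,d\nu_i$. Insert these estimates in Lemma \ref{lem:primal}. Let $\epsilon\to0$, then let $\eta_i$ increase to the indicator of $O_i$, and finally let $\epsilon'\to0$. This proves the upper bound in \eqref{eq:goal}.

\subsection{Positivity of the coefficient}

Since $\psi\to\infty$ at infinity, every line parallel to the $i$th axis contains a zero of $u_i=\partial_i\psi$. So $\Sigma_i$ projects onto the whole hyperplane $\{x_i=0\}$. The Jacobian of this projection is $|\partial_iu_i|/|\nabla u_i|$. By the area formula, $\partial_iu_i\ne0$ on a subset of $\Sigma_i$ of positive $\cH^{d-1}$ measure. By \eqref{eq:generic}, $\alpha>0$ almost everywhere on $\Sigma_i$. Hence $\cS(\theta)>0$, and Theorem \ref{thm:exact} is proved. \qed

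\section{Conclusions}\label{sec:concl}

For data with Gaussian noise, the reduction in \cite{GG} from robust learning to a regularized control problem extends to an entropic adversary, but with lower accuracy. The error now depends on the transport exponent, the norm, and the smoothness of the loss. For smooth losses and $\ell^r$ norms with $r>1$, it is always quadratic exactly when $\max\{p,r\}<3$. For $\ell^\infty$ attacks on generic smooth networks, it is an explicit surface term of order $\delta^{5/3}$.

Three questions remain. First, we do not know whether the $\epsilon$ in Theorem \ref{thm:general} can be removed for every norm. Second, Theorem \ref{thm:exact} holds for each fixed $\theta$, and a uniform version would be needed to describe how the surface term moves the minimizers. Third, we have kept $d$, $\sigma$ and $\lambda$ fixed, and our results do not cover regimes in which they vary with $\delta$.

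\end{document}
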